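# The Smallest Noise Gain of Bounded Sensor Attacks on Uniformly Damped Linear Loops with Quadratic Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an adversary who reads and overwrites one quadratic sensor can reconstruct the initial state of a linear control loop of order $n$ under bounded sensor noise. The forged signal is bounded. The loops are normalized and uniformly damped, in the sense that the Cayley transform of the state matrix has norm at most a fixed $q<1$. We show that the smallest noise gain, over all such loops and all causal adversaries, is
$$\exp\Big((1+o(1))\sqrt{n\,\ln n\,\ln(1/q)}\Big).$$
The lower bound allows adaptive and discontinuous attacks. The exponent is attained by an explicit loop, a multisine attack and linear least squares. In the same class, one linear sensor always has a noise gain at least exponential in $n$. Under a small-gain condition, eavesdropping on a quadratic sensor has noise gain $\exp(\Omega(n/\ln n))$.

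## 1. Introduction

A networked sensor gives an intruder both a view of a control system and a way to excite it. Many stealthy attacks require knowledge of the internal state, so it matters whether this access is enough to obtain the state. Umsonst and Sandberg (2021) studied the question for linear loops, and Chong (2022) for nonlinear ones.

Manaa, van de Wouw and Chong (2026) consider a linear plant with a quadratic sensor, whose linearization is unobservable at the equilibrium. They propose a sensor attack that induces observability, and an observer intended to converge at a prescribed rate. Inputs that make related systems observable also appear in Nešić (2000) and Berkane et al. (2023). The criterion of Manaa et al. is a rank condition, and their measurements are exact. We ask how much observability can be induced at finite sensor precision, by any bounded attack and on the most favorable loop of a given order.

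For linear sensors, limits of this kind are well understood. Gramians of systems with few inputs or outputs and clustered eigenvalues are exponentially ill-conditioned (Penzl, 2000; Antoulas et al., 2002; Pasqualetti et al., 2014; Olshevsky, 2016). Baranowski (2026) studies minimax reconstruction under bounded noise for a given linear system. For quadratic outputs, the closest tool is the observability Gramian of Benner et al. (2022). That Gramian is built from all reachable directions, whereas an adversary has one trajectory and must choose its input while the unknown state decays. We are not aware of an earlier determination of how the noise gain of such an experiment depends on the order.

All our results concern normalized, uniformly damped loops and bounded forged signals (Assumptions 1 and 2). With $\Lambda_n=\sqrt{n\ln n\ln(1/q)}$, the contributions are the following.

- On every such loop, every causal adversary amplifies sensor noise by at least $e^{(1-o(1))\Lambda_n}$ when reconstructing the initial state.
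- We construct a loop with a positive definite sensor, and a nonadaptive attack on it, with noise gain $e^{(1+o(1))\Lambda_n}$. The leading constant in the exponent is therefore exact.
- Matching this gain with linear sensors takes at least of order $\sqrt{n/\ln n}$ of them. Under a small-gain condition, eavesdropping on a quadratic sensor cannot match it either.

Thus, under attack, a sensor whose linearization vanishes can reveal far more than any single linear sensor.

Section 2 states the problem, and Section 3 gives the lower bound. Section 4 presents the construction and the main theorem. Section 5 compares the result with linear sensing and eavesdropping, and Section 6 concludes. The lemmas are proved in the appendix.

We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_2$ for the norm of $L^2(0,\infty)$, and $\|\cdot\|_{2,T}$ for that of $L^2(0,T)$. The unit ball of $\mathbb R^n$ has volume $V_n$, the first coordinate vector is $e_1$, and $\iota=\sqrt{-1}$. The letter $C$ denotes positive constants that may change from line to line. These constants, and all asymptotic estimates, depend only on the parameters $q,b,\eta$ introduced below.

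## 2. Problem Formulation

### 2.1 Problem setup and challenges

Following Manaa et al. (2026), consider the plant and controller
$$\dot x_p=A_px_p+B_pu,\qquad y=x_p^\top Q_px_p,$$
$$\dot x_c=A_cx_c+B_cv,\qquad u=C_cx_c+D_cv,$$
where $Q_p=Q_p^\top$ and $v$ is the scalar that the controller receives. Without attack or noise, $v=y$. With $z=(x_p,x_c)\in\mathbb R^n$, the loop is
$$\dot z=Az+Bv,\qquad y=z^\top Qz,\qquad z(0)=z_0,\tag{1}$$
$$A=\begin{bmatrix}A_p&B_pC_c\\0&A_c\end{bmatrix},\quad B=\begin{bmatrix}B_pD_c\\B_c\end{bmatrix},\quad Q=\begin{bmatrix}Q_p&0\\0&0\end{bmatrix}.$$

Loops of different orders can only be compared on a common scale. Fix $q\in(0,1)$ and $b>0$, and put
$$g=\ln(1/q),\qquad \lambda=\frac{1-q}{1+q}.$$

**Assumption 1 (Uniform damping and normalization).** The Cayley transform $M=(A+I)(A-I)^{-1}$ exists, and $\|M\|\le q$, $\|B\|\le b$, $\|Q\|\le1$.

Squaring the inequality $\|(A+I)x\|\le q\|(A-I)x\|$ shows that the condition on $A$ is equivalent to
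$$\|A+cI\|\le\varrho,\qquad c=\tfrac12(\lambda^{-1}+\lambda),\quad \varrho=\tfrac12(\lambda^{-1}-\lambda).\tag{2}$$
In particular, $\|A\|\le1/\lambda$, $x^\top Ax\le-\lambda\|x\|^2$, and $\|e^{At}\|\le e^{-\lambda t}$ for $t\ge0$.

**Remark 1.** Every loop with Hurwitz $A$ satisfies Assumption 1 for some $q$ and $b$, in suitably scaled Lyapunov coordinates. The restriction is that $q$ and $b$ stay fixed as $n$ grows. Families with vanishing damping or growing bandwidth are not covered.

We use the Laguerre functions $\ell_j$, $j\ge0$, whose Laplace transforms are $\sqrt2(s-1)^j/(s+1)^{j+1}$. They form an orthonormal basis of $L^2(0,\infty)$ and satisfy $|\ell_j(t)|\le\sqrt2$ (Szegő, 1975). Evaluating these transforms at $-A$ gives
$$e^{At}=\sum_{j\ge0}\ell_j(t)G_j,\qquad G_j=\frac{M^j(I-M)}{\sqrt2},\qquad \|G_j\|\le\sqrt2\,q^j.\tag{3}$$

Let $r(t)=\int_0^te^{A(t-s)}Bv(s)\,ds$ be the forced response. Then
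$$y(t)=r(t)^\top Qr(t)+2r(t)^\top Qe^{At}z_0+\phi(t),\qquad \phi(t)=z_0^\top e^{A^\top t}Qe^{At}z_0.\tag{4}$$
The middle term is the induced linear measurement. The difficulty is that the adversary can reshape it using everything observed so far, including the nonlinear term $\phi$.

### 2.2 Adversary capabilities and objective

The sensor emits a noisy record $Y$. The adversary reads it and adds an attack signal $a$, so that $v=Y+a$. Choosing $a$ is the same as choosing $v$.

**Assumption 2 (Adversary).** The adversary knows $(A,B,Q)$ and consists of two maps on bounded measurable records $Y:[0,\infty)\to\mathbb R$.

1. The attack $Y\mapsto v$ produces a measurable signal with $|v|\le1$. It is causal: records that agree on $[0,t)$ give signals $v$ that agree on $[0,t)$.
2. The estimator $Y\mapsto\hat z_0\in\mathbb R^n$ is arbitrary and may use the whole record.

No regularity is required of either map. Any other fixed bound on $v$ can be absorbed in $b$. Note that $\|r(t)\|\le b/\lambda$.

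A record $Y$ is *$\delta$-consistent* with $z_0$ if $|Y(t)-y(t)|\le\delta$ for all $t$, where $y$ is generated by (1) from $z_0$ and the input that the attack assigns to $Y$. The worst-case error is
$$E(\delta)=\sup\big\{\|\hat z_0-z_0\|:\ \|z_0\|\le1,\ Y\text{ is }\delta\text{-consistent with }z_0\big\}.$$
The guess $\hat z_0=0$ has error at most $1$. Since $r$ is known, $E(\delta)$ is also the worst error, over all times, of the reconstructed trajectory $e^{At}\hat z_0+r(t)$.

**Objective.** Minimize the *noise gain* $\sup_{\delta>0}E(\delta)/\delta$.

We denote by $\Gamma_n$ the infimum of the noise gain over all loops of order $n$ and all adversaries that satisfy Assumptions 1 and 2.

**Remark 2.** The interval $[-1,1]$ contains the nominal sensor values on the unit ball. If $b<\lambda$, that ball is invariant under every admissible attack. The nominal loop satisfies $\|z(t)\|\le e^{-(\lambda-b)t}\|z_0\|$ on it, so the attacks never drive the state out of the region of attraction.

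## 3. Limits of Induced Observability

We first count the linear functionals of $z_0$ that the middle term of (4) reveals at precision $e^{-L}$. Applying (3) to both $r$ and $e^{At}$ gives terms of size $q^{i+j}$, of which about $L^2/(2g^2)$ exceed $e^{-L}$. This is the count suggested by the Gramian of Benner et al. (2022). A single trajectory reveals fewer, by a factor of order $\ln L$.

**Lemma 1.** For every sufficiently large $L$, there are an integer
$$1\le N\le(1+o(1))\frac{L^2}{2g\ln L}\qquad(L\to\infty)$$
and times $0\le t_1\le\dots\le t_N$, depending only on $q,b,L$, with the following property. For every loop satisfying Assumption 1 and every input $|v|\le1$, there are vectors $h_1,\dots,h_N\in\mathbb R^n$ such that

1. $h_\mu$ depends on $v$ only through its restriction to $[0,t_\mu)$;
2. if $t\ge0$ and $h_\mu^\top d=0$ for all $\mu$ with $t_\mu\le t$, then
$$|r(t)^\top Qe^{At}d|\le\tfrac18e^{-L}\|d\|.$$

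*Proof.* See Appendix A.1. ∎

The causality in item 1 lets us handle adaptive attacks by a volume argument.

**Lemma 2.** Let $L$ and $N$ be as in Lemma 1, let $n>N$, and put $\theta=N/n$. Under Assumptions 1 and 2, for every $\delta>0$,
$$E(\delta)\ge\min\{1,\delta e^L\}\;\sqrt{1-\theta}\;\,\theta^{\frac{\theta}{2(1-\theta)}}\,\exp\Big(-\frac{CL^2}{n-N}\Big).\tag{5}$$

*Proof.* See Appendix A.2. ∎

The count in Lemma 1 reaches $n$ when $L$ is asymptotic to
$$\Lambda_n=\sqrt{g\,n\ln n}.$$
We next show that one attack can recover essentially all of these functionals.

## 4. Attack and Estimator Design

### 4.1 Loop structure

Fix $\eta\in(0,1)$, let $n$ be large, and set
$$L=(1+\eta/2)\Lambda_n,\qquad \Delta=\ln L,\qquad m=\lfloor L/\ln L\rfloor.$$
Choose integers $k_1,\dots,k_{m-1}$ with
$$1\le k_i\le\frac{L-i\ln L}{g},\qquad \sum_{i=1}^{m-1}k_i=n-m-1.\tag{6}$$
This is possible for large $n$. Indeed, $m=o(n)$, each upper bound is at least $(\ln L)/g$, and the integer parts of the upper bounds sum to at least
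$$\frac{m(m-1)\ln L}{2g}-m=\big((1+\eta/2)^2+o(1)\big)n.$$

The controller is $\dot\xi_0=-\xi_0+bv$, $u=\xi_0$. The plant state $x_p$ consists of scalars $\xi_1,\dots,\xi_m$ and blocks $x_i\in\mathbb R^{k_i}$, with
$$\begin{aligned}\dot\xi_i&=-\xi_i+q\,\xi_{i-1},&&1\le i\le m,\\ \dot x_i&=(qS+I)(qS-I)^{-1}x_i,&&1\le i<m,\\ y&=\tfrac12\|x_p\|^2+\tfrac12\sum_{i=1}^{m-1}\xi_i\,e_1^\top x_i.\end{aligned}\tag{7}$$
Here $S$ is the nilpotent upper shift matrix of the appropriate size.

The Cayley transform of each $x_i$-block is $qS$. That of the chain $\xi=(\xi_0,\dots,\xi_m)$ is $qS^\top(qS^\top-2I)^{-1}$, whose norm is at most $q/(2-q)<q$. Also $\frac14I\preceq Q_p\preceq\frac34I$. Hence (7) is a loop of order $n$ that satisfies Assumption 1.

### 4.2 Output under attack

Put $k=2\max\{m+1,k_1,\dots,k_{m-1}\}=O(L)$. The adversary transmits
$$v(t)=\frac1m\sum_{l=1}^m\cos(l\Delta t),\qquad 0\le t\le T:=56k+\Delta\ln\big(2(2m+1)\Delta^2\big),\tag{8}$$
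and afterwards forwards $Y$, clipped to $[-1,1]$. Note that $T=O(\Lambda_n)$.

Let $s_l=1+\iota l\Delta$. The periodic response $z^\circ$ to this multisine has
$$x_i^\circ=0,\qquad \xi_i^\circ(t)=\frac b{2m}\sum_{0<|l|\le m}q^is_l^{-i-1}e^{\iota l\Delta t}.$$
On $[0,T]$ we have $z=z^\circ+e^{At}d$, where $d=z_0-z^\circ(0)$. For $t\ge 0$, denote the components of $e^{At}d$ by $\xi_i^d$ and $x_i^d$, and define
$$f_i=\xi_i^d+\tfrac12e_1^\top x_i^d\quad(1\le i<m),\qquad f_m=\xi_m^d,\qquad F_l=\sum_{i=1}^mq^is_l^{-i-1}f_i.$$
Each block of $A+I$ is nilpotent. Therefore every $F_l$ is $e^{-t}$ times a polynomial of degree less than $k$, and on $[0,T]$,
$$y-z^{\circ\top}Qz^\circ=\Phi(d,p):=\frac b{2m}\sum_{0<|l|\le m}e^{\iota l\Delta t}F_l(t)+e^{-2t}p(t).\tag{9}$$
The last term is the part quadratic in $d$, and $p$ is a real polynomial of degree less than $k$.

We treat $p$ as an independent unknown, which makes $\Phi$ linear in $(d,p)$. The next lemma separates the carriers in (9). Their spacing $\Delta$ grows only logarithmically, but this suffices to make the cost of separation $e^{o(L)}$.

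**Lemma 3.** Let $\Delta\ge4$, let $k,m\ge1$, and let $T$ be as in (8). Put $\sigma_0=-2$ and $\sigma_l=-1+\iota l\Delta$ for $0<|l|\le m$. If $f=\sum_{|l|\le m}p_l(t)e^{\sigma_lt}$, with complex polynomials $p_l$ of degree less than $k$, then
$$\|p_le^{\sigma_lt}\|_2\le2\Delta^2e^{56k/\Delta}\|f\|_{2,T}\qquad\text{for all }l.$$

*Proof.* See Appendix A.3. ∎

### 4.3 Attaining the lower bound

Up to factors $e^{O(m)}$, recovering $f_i$ from the carriers costs a factor $L^i$. Recovering $x_i(0)$ from $f_i$ costs a further $q^{-k_i}$. The sizes (6) keep each product below $e^L$.

**Lemma 4.** For all $d\in\mathbb R^n$ and all real polynomials $p$ of degree less than $k$,
$$\|d\|\le e^{L+Cm}\,\|\Phi(d,p)\|_{2,T}.$$

*Proof.* See Appendix A.4. ∎

Combining the two bounds gives the main result.

**Theorem 1.** Fix $q\in(0,1)$, $b>0$ and $\eta\in(0,1)$. There are $C$ and $n_0$ such that the following hold for $n\ge n_0$.

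(i) For every loop of order $n$ satisfying Assumption 1, every adversary satisfying Assumption 2, and every $\delta>0$,
$$E(\delta)\ge n^{-C}\min\big\{1,\ \delta e^{(1-\eta)\Lambda_n}\big\}.$$

(ii) For the loop (7), the attack (8) and a linear least-squares estimator on $[0,T]$ give, for every $\delta>0$,
$$E(\delta)\le\delta e^{(1+\eta)\Lambda_n}.$$

Consequently,
$$\lim_{n\to\infty}\frac{\ln\Gamma_n}{\sqrt{n\ln n}}=\sqrt{\ln(1/q)}.$$
Moreover, if $\ln(1/\delta_n)=o(\sqrt n)$, then $E(\delta_n)\ge1-o(1)$, uniformly over the loops and adversaries in (i).

*Proof.* For (i), apply Lemma 2 with $L=(1-\eta)\Lambda_n$. Since $\ln L\sim\frac12\ln n$, we have $\theta\le(1-\eta)^2+o(1)$ and $L^2/(n-N)=O(\ln n)$. Also $\theta^{\theta/(1-\theta)}\ge e^{-1}$. Thus (5) gives (i).

For (ii), let $(\hat d,\hat p)$ minimize $\|Y-z^{\circ\top}Qz^\circ-\Phi(\hat d,\hat p)\|_{2,T}$, and put $\hat z_0=\hat d+z^\circ(0)$. By (9), $\Phi(\hat d-d,\hat p-p)$ is the orthogonal projection of $Y-y$ onto the range of $\Phi$. Its norm is at most $\sqrt T\delta$. Lemma 4, with $L=(1+\eta/2)\Lambda_n$, gives
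$$\|\hat z_0-z_0\|\le e^{L+Cm}\sqrt T\,\delta.$$
This proves (ii), because $m=o(\Lambda_n)$ and $T=O(\Lambda_n)$.

The limit follows by taking $\delta$ small in (i) and then letting $\eta\to0$. For the last assertion, use Lemma 2 with $L=\max\{\ln(1/\delta_n),n^{1/4}\}$. Then $\delta_ne^L\ge1$, $\theta\to0$ and $L^2/n\to0$. ∎

**Remark 3.** The repeated eigenvalue in (7) is inessential. Lemma 4 gives
$$\|z_0-z_0'\|\le e^{(1+\eta)\Lambda_n}\sup_{[0,T]}|y-y'|$$
for the outputs of any two initial states under (8). A small perturbation of the matrices changes the map $z_0\mapsto y|_{[0,T]}$ by a quadratic map with arbitrarily small Lipschitz constant on the unit ball. The inequality therefore persists on that ball with an extra factor $2$. Returning any $\delta$-consistent state in the ball then achieves (ii) up to a factor $4$. In particular, moving the controller pole slightly preserves Assumption 1. The resulting loop meets the regularity assumption of Manaa et al. (2026), namely $\sigma(A_p)\cap\sigma(A_c)=\varnothing$ and $B_pC_c\ne0$.

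The lower bound also limits observers of the current state with a prescribed rate.

**Corollary 1.** In the setting of Theorem 1(i), suppose that the adversary produces an estimate $\hat z(t)$ with
$$\|\hat z(t)-z(t)\|\le\kappa e^{-\alpha t}+\gamma\delta$$
for all $t\ge0$, $\|z_0\|\le1$, $\delta\in(0,1]$ and all $\delta$-consistent records. If $\alpha>1/\lambda$, then
$$\kappa+\gamma\ge n^{-C}\exp\Big(\big(1-\tfrac1{\alpha\lambda}\big)(1-\eta)\Lambda_n\Big).$$

*Proof.* Take $\delta=e^{-(1-\eta)\Lambda_n}$, $t=\alpha^{-1}\ln(1/\delta)$ and $\hat z_0=e^{-At}(\hat z(t)-r(t))$. Since $\|e^{-At}\|\le e^{t/\lambda}$, Theorem 1(i) gives $n^{-C}\le E(\delta)\le(\kappa+\gamma)\delta^{1-1/(\alpha\lambda)}$. ∎

## 5. Illustrative Comparison

The gain in Theorem 1(ii) relies on both the nonlinearity of the sensor and the write access. Part (a) below is the familiar Gramian decay cited in the introduction, restated in our noise model.

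**Proposition 1.** Let Assumptions 1 and 2 hold.

(a) Replace the quadratic sensor by $n_y$ linear sensors $y=Hz$, with $\|H\|\le1$ and $\|Y(t)-y(t)\|\le\delta$. Then every adversary has
$$E(\delta)\ge\min\Big\{1,\ \tfrac{1-q}4\,\delta\,e^{g\lfloor(n-1)/n_y\rfloor}\Big\}.$$

(b) Keep the quadratic sensor and let $b\le\lambda/90$. Suppose that the adversary only eavesdrops, so that $v$ is $Y$ clipped to $[-1,1]$. Then there is $c_0=c_0(q)>0$ such that, for large $n$,
$$E(\delta)\ge\min\{1,\ \delta e^{c_0n/\ln n}\}.$$

*Proof.* See Appendix A.5. ∎

For $b\le\lambda/90$, the three situations compare as follows.

| Sensor | Access | Logarithm of the smallest noise gain in the class |
|---|---|---|
| one linear | read and write | at least $gn-O(1)$ |
| one quadratic | read only | at least $c_0n/\ln n$ |
| one quadratic | read and write | $(1+o(1))\sqrt{gn\ln n}$ |

By (a), matching the last row requires at least $(1-o(1))\sqrt{gn/\ln n}$ linear sensors. The last row describes the most exposed loops of the class. Other loops may have a larger or infinite noise gain.

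## 6. Conclusion

For normalized, uniformly damped loops with one quadratic sensor, we determined the leading term in the exponent of the smallest noise gain that a bounded sensor attack can achieve. Adaptive and nonsmooth strategies cannot improve on it, and a fixed multisine attains it on an explicit loop. The corresponding exponents for sensors of higher degree, and for families with vanishing damping, are left open.

## Appendix A

### A.1 Proof of Lemma 1

Set
$$\tau=\ln^2L,\qquad \vartheta=\ln\frac L{\ln^3L},\qquad K=L+\frac{2L}{\lambda\ln L},\qquad J=\Big\lceil\frac K{\lambda\tau}\Big\rceil,$$
and let $\|d\|=1$. For $t\ge J\tau$ we have $|r(t)^\top Qe^{At}d|\le(b/\lambda)e^{-K}=o(e^{-L})$.

Otherwise write $t=\nu\tau+s$, with an integer $0\le\nu<J$ and $0\le s<\tau$. Then
$$r(t)=e^{As}r(\nu\tau)+\sum_{i\ge0}\rho_i(t)A^iB,\qquad \rho_i(t)=\int_{\nu\tau}^t\frac{(t-t')^i}{i!}v(t')\,dt'.$$
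We treat the two parts separately.

*Recent input.* For every $x>0$ we have $(\tau/\lambda)^i/i!\le e^{x\tau/\lambda}x^{-i}$. Taking $x=e^\vartheta$ gives
$$|\rho_i(t)|\,\|A^iB\|\le b\tau\,e^{L/(\lambda\ln L)}e^{-i\vartheta}.$$
By (3), this part contributes
$$\sum_{i,j\ge0}\rho_i(t)\,\ell_j(t)\,(A^iB)^\top QG_jd,$$
and the term $(i,j)$ has modulus at most $2b\tau e^{L/(\lambda\ln L)}e^{-i\vartheta-jg}$.

Include in the list, with time $0$, the vectors $G_j^\top QA^iB$ for which $i\vartheta+jg\le K$. Comparing unit squares with a triangle shows that there are at most $(K+\vartheta+g)^2/(2g\vartheta)$ of them. Summing first over $j$ gives
$$\sum_{i\vartheta+jg>K}e^{-i\vartheta-jg}\le\frac{e^{-K}}{1-q}\Big(\frac K\vartheta+1+\frac1{1-e^{-\vartheta}}\Big)\le CKe^{-K}.$$
If $d$ is orthogonal to the listed vectors, this part is therefore at most $C\tau Ke^{L/(\lambda\ln L)-K}=o(e^{-L})$.

*Earlier input.* Expand in powers of $s$:
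$$r(\nu\tau)^\top e^{A^\top s}Qe^{As}e^{A\nu\tau}d=\sum_{j\ge0}s^j\,h_{\nu,j}^\top d,\qquad \|h_{\nu,j}\|\le\frac b\lambda\,\frac{(2/\lambda)^j}{j!}.$$
The vector $h_{\nu,j}$ depends on $v$ only through $r(\nu\tau)$. Include $h_{\nu,j}$ for $j<\lceil L\rceil$, with time $\nu\tau$. If $d$ is orthogonal to these vectors, this part is at most
$$\frac b\lambda\sum_{j\ge L}\frac{(2\tau/\lambda)^j}{j!}\le\frac b\lambda\,e^{2e^2\tau/\lambda}e^{-2L}=o(e^{-L}).$$

Order the list by time. Items 1 and 2 hold for large $L$, and
$$N\le\frac{(K+\vartheta+g)^2}{2g\vartheta}+J\lceil L\rceil=(1+o(1))\frac{L^2}{2g\ln L}+O\Big(\frac{L^2}{\ln^2L}\Big).\qquad∎$$

### A.2 Proof of Lemma 2

We encode each initial state so that its code determines a consistent record. The orthonormalization of adaptive linear measurements is borrowed from information-based complexity (Traub et al., 1988). Put $R=\min\{1,\delta e^L\}$ and consider only states with $\|z_0\|\le R$. We may assume that $E=E(\delta)$ is finite.

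*Step 1: the free response.* Write $e^{At}=e^{-ct}e^{(A+cI)t}$ and multiply the two power series in $\phi$. By (2),
$$\phi(t)=\sum_{j\ge0}\phi_j\,e^{-2ct}\frac{(2ct)^j}{j!},\qquad |\phi_j|\le R(\varrho/c)^j.$$
The weights of the $\phi_j$ are nonnegative and sum to one. Round every $\phi_j$ toward zero, to a multiple of $Re^{-L}/4$. The resulting function $\psi$ satisfies $\sup|\phi-\psi|\le Re^{-L}/4$.

Only coefficients with $j\le CL$ survive the rounding, and each takes at most $8e^L+1$ values. Hence $\psi$ belongs to a fixed set $\Psi$ with $|\Psi|\le e^{CL^2}$.

*Step 2: the record of a code.* Given an input, orthonormalize the vectors of Lemma 1 in order. When $h_\mu$ lies in the span already obtained, append a new orthogonal unit vector by a fixed rule. This gives orthonormal vectors $w_1,\dots,w_N$ with $h_\mu\in\operatorname{span}(w_1,\dots,w_\mu)$. Each $w_\mu$ depends only on the input on $[0,t_\mu)$.

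Fix $\zeta>0$. For a code $(\psi,\chi)\in\Psi\times\mathbb Z^N$, put
$$\bar z(t)=\zeta\sum_{\mu:\,t_\mu\le t}\chi_\mu w_\mu,\qquad \bar y(t)=r(t)^\top Qr(t)+2r(t)^\top Qe^{At}\bar z(t)+\psi(t).$$
Feed the adversary the record
$$Y(t)=\bar y(l\zeta),\qquad l\zeta\le t<(l+1)\zeta,\quad l=0,1,\dots$$
By causality, $\bar y(l\zeta)$ is determined by the code and by $Y$ on $[0,l\zeta)$. The recursion thus defines a bounded record. The code determines this record, the input, the vectors $w_\mu$ and the estimate $\hat z_0$. Moreover, $w_\mu$ depends only on $\psi,\chi_1,\dots,\chi_{\mu-1}$.

*Step 3: the code of a state.* Given $z_0$, take $\psi$ from Step 1. Then choose $\chi_1,\chi_2,\dots$ successively so that
$$|w_\mu^\top z_0-\zeta\chi_\mu|\le\zeta/2.\tag{10}$$
The vector $z_0-\bar z(t)$ is the sum of two parts. One has norm at most $R$ and is orthogonal to all $h_\mu$ with $t_\mu\le t$. The other has norm at most $\zeta\sqrt N$. By (4) and Lemma 1,
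$$|y(t)-\bar y(t)|\le\tfrac14Re^{-L}+2(b/\lambda)\zeta\sqrt N+\tfrac14Re^{-L}.$$
Since $z$ and $\dot z$ are uniformly bounded, $y$ has Lipschitz constant at most $C$. Thus, for all sufficiently small $\zeta$, independently of $z_0$, we have $|Y-y|\le Re^{-L}\le\delta$. In particular, $\|z_0-\hat z_0\|\le E$.

*Step 4: volume.* By (10), the states with a given code lie in the orthogonal product of an $N$-cube of side $\zeta$ and an $(n-N)$-ball of radius $E$. For every code that is used, the cube $\zeta(\chi+[-\frac12,\frac12]^N)$ meets the ball of radius $R$ in $\mathbb R^N$. So at most $|\Psi|V_N(R+\zeta\sqrt N)^N\zeta^{-N}$ codes are used.

The corresponding products cover the ball of radius $R$ in $\mathbb R^n$. Comparing volumes and letting $\zeta\to0$ gives
$$V_nR^n\le e^{CL^2}\,V_NR^N\,V_{n-N}E^{n-N}.$$
The unit ball contains the product of balls of radii $\sqrt\theta$ and $\sqrt{1-\theta}$. Hence $V_n\ge V_NV_{n-N}\theta^{N/2}(1-\theta)^{(n-N)/2}$, and (5) follows. ∎

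### A.3 Proof of Lemma 3

We cancel the poles with a Blaschke product, a standard device for exponential systems (see Nikolski, 1986). Let $\hat f$ be the Laplace transform of $f$, and put
$$\beta(s)=\prod_{|l|\le m}\Big(\frac{s-\sigma_l}{s+\bar\sigma_l}\Big)^k.$$
The rational function $\beta\hat f$ is strictly proper and has no poles in the closed left half-plane. On the imaginary axis, $|\beta|=1$. Cauchy's formula, the Cauchy–Schwarz inequality and Plancherel's theorem give
$$|\beta(s)\hat f(s)|\le\frac{\|f\|_2}{\sqrt{2x}},\qquad x=-\operatorname{Re}s>0.$$
Since $|s+\bar\sigma_l|^2-|s-\sigma_l|^2=4x|\operatorname{Re}\sigma_l|\le8x$, we also have
$$\ln\frac1{|\beta(s)|}\le4k\sum_{|l'|\le m}\frac{x}{|s-\sigma_{l'}|^2}.\tag{11}$$

Let $\mathcal C_l$ be the boundary of the rectangle $1/\Delta\le x\le\Delta$, $|\operatorname{Im}s-l\Delta|\le\Delta/2$. It encloses $\sigma_l$ and no other $\sigma_{l'}$, and its length is at most $4\Delta$.

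On $\mathcal C_l$, the terms $l'\ne l$ of the sum in (11) total at most $2\Delta^{-1}\sum_{j\ge1}(j-\frac12)^{-2}=\pi^2/\Delta$. The term $l'=l$ is at most $4/\Delta$, because $|s-\sigma_l|\ge\frac12$ on the side $x=1/\Delta$ and $|s-\sigma_l|\ge\Delta/2$ on the other sides. As $4(\pi^2+4)<56$, we get $1/|\beta|\le e^{56k/\Delta}$ on $\mathcal C_l$.

By the residue theorem,
$$p_l(t)e^{\sigma_lt}=\frac1{2\pi\iota}\oint_{\mathcal C_l}\hat f(s)e^{st}\,ds.$$
The norm of $e^{st}$ in $L^2(t_0,\infty)$ is $e^{-xt_0}/\sqrt{2x}$. Hence, for every $t_0\ge0$,
$$\|p_le^{\sigma_lt}\|_{L^2(t_0,\infty)}\le\Delta^2e^{(56k-t_0)/\Delta}\|f\|_2.\tag{12}$$
Summing (12) over $l$ with $t_0=T$ gives $\|f\|_{L^2(T,\infty)}\le\frac12\|f\|_2$. Thus $\|f\|_2\le2\|f\|_{2,T}$, and (12) with $t_0=0$ completes the proof. ∎

### A.4 Proof of Lemma 4

Write $\varepsilon=\|\Phi(d,p)\|_{2,T}$. We have $k/\Delta=O(m)$, and factors polynomial in $n$ can be absorbed in $e^{Cm}$. Lemma 3 applied to (9) therefore gives $\|F_l\|_2\le e^{Cm}\varepsilon$.

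*Step 1: the signals $f_i$.* For fixed $t$, the polynomial $P(s)=\sum_{i=1}^mq^if_i(t)s^{m-i}$ satisfies $P(s_l)=s_l^{m+1}F_l(t)$ for $l=1,\dots,m$. Put $\Omega=2m\Delta$, so that $|s_l|\le\Omega\le2L$.

In the Lagrange polynomial of the node $s_l$, the coefficient of $s^{m-i}$ in the numerator has modulus at most $2^{m-1}\Omega^{i-1}$. The denominator has modulus
$$\Delta^{m-1}(l-1)!\,(m-l)!\ge(\Delta/2)^{m-1}(m-1)!.$$
Consequently,
$$q^i|f_i(t)|\le\Omega^{i+1}\frac{(8m)^{m-1}}{(m-1)!}\sum_{l=1}^m|F_l(t)|\le(8e)^m\Omega^{i+1}\sum_{l=1}^m|F_l(t)|,$$
and so
$$\|f_i\|_2\le e^{Cm}L^i\varepsilon,\qquad 1\le i\le m.\tag{13}$$

*Step 2: the chain.* Write $f_m=\sum_{j=0}^m\alpha_j\ell_j$. In the variable $\omega=1/(s+1)$, its Laplace transform is
$$\sum_{j=0}^mq^j\xi^d_{m-j}(0)\,\omega^{j+1}=\sqrt2\sum_{j=0}^m\alpha_j\,\omega(1-2\omega)^j.$$
Comparing coefficients gives
$$\sum_jq^j|\xi^d_{m-j}(0)|\le\sqrt2\sum_j3^j|\alpha_j|\le3^{m+1}\|f_m\|_2.$$
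Since $L^m\le e^L$, (13) yields $\|\xi^d(0)\|\le e^{L+Cm}\varepsilon$.

*Step 3: the blocks.* Let $i<m$ and $0\le j<k_i$. By (3), the $j$th Laguerre coefficient of $e_1^\top x_i^d$ is $q^j[(I-qS)x_i^d(0)]_{j+1}/\sqrt2$. By (3) applied to the chain, that of $\xi_i^d$ has modulus at most $\sqrt2q^j\|\xi^d(0)\|$. From $e_1^\top x_i^d=2(f_i-\xi_i^d)$ we obtain
$$\big|[(I-qS)x_i^d(0)]_{j+1}\big|\le2\sqrt2\,q^{-j}\|f_i\|_2+4\|\xi^d(0)\|\le e^{L+Cm}\varepsilon.$$
The last inequality uses (13) and $q^{-j}L^i\le e^L$, which follows from (6). Finally, $\|(I-qS)^{-1}\|\le1/(1-q)$, and summing over the at most $n$ coordinates proves the lemma. ∎

### A.5 Proof of Proposition 1

In each case we find one record that is $\delta$-consistent with two opposite states of norm $R$, where $R$ is the asserted lower bound. This forces $E(\delta)\ge R$.

(a) Put $J=\lfloor(n-1)/n_y\rfloor$ and choose a unit vector $d$ with $HG_jd=0$ for $j<J$. By (3),
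$$R\|He^{At}d\|\le\frac{2Rq^J}{1-q}\le\frac\delta2.$$
Define the record recursively by $Y(t)=Hr(l\zeta)$ on $[l\zeta,(l+1)\zeta)$. For small $\zeta$ it is $\delta$-consistent with both $Rd$ and $-Rd$.

(b) We first extend the nominal solutions to complex time. Put $\epsilon=\lambda^2/2$, and let $\mathcal D$ be the union of the discs
$$D(t_0)=\{t\in\mathbb C:|t-t_0|<\epsilon(1+t_0)\},\qquad t_0\ge0.$$
If $t\in D(t_0)$ and $0\le s\le1$, then $st\in D(st_0)$ and
$$\|e^{Ast}\|\le e^{-\lambda st_0+\epsilon(1+st_0)/\lambda}\le2e^{-\lambda st_0/2}.$$
Since $|t|\le1+2t_0$, it follows that $|t|\int_0^1\|e^{Ast}\|\,ds\le10/\lambda$.

Let $\|z_0\|=R\le1$. Because $b\le\lambda/90$, the map
$$z(\cdot)\mapsto e^{At}z_0+t\int_0^1e^{A(1-s)t}B\,z(st)^\top Qz(st)\,ds$$
preserves the set of holomorphic functions on $\mathcal D$ bounded by $3R$. It is a contraction there with constant $2/3$. The nominal output is therefore holomorphic on $\mathcal D$ and bounded by $9R$.

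Put $\tau_\nu=(1+\epsilon/2)^\nu-1$. Each interval $[\tau_\nu,\tau_{\nu+1}]$ has length equal to half the radius of $D(\tau_\nu)$, and the first $J=O(\ln n)$ of these intervals cover $[0,n]$. Let $P=\lfloor(n-1)/J\rfloor$. The first $P$ Taylor coefficients of the nominal output at the $J$ centers form at most $n-1$ continuous real functions of $z_0$.

By the Borsuk–Ulam theorem, these functions agree at some pair $\pm z_0$ of norm $R$. Let $y_\pm$ be the corresponding nominal outputs. The Schwarz lemma gives $|y_+-y_-|\le18R\,2^{-P}$ on $[0,n]$. Remark 2 gives $|y_+-y_-|\le2Re^{-\lambda n}$ afterwards. Hence, for a suitable $c_0$ independent of $R$ and for large $n$,
$$\sup|y_+-y_-|\le\tfrac12Re^{-c_0n/\ln n}\le\delta/2,$$
where the last inequality holds for $R=\min\{1,\delta e^{c_0n/\ln n}\}$.

Take $Y=y_+$. Then $|Y|\le1$, so $v=y_+$, and $Y$ is consistent with $z_0$. Under this input, the trajectory from $-z_0$ differs from its nominal trajectory by at most $b\delta/(2\lambda)$. Both stay in the unit ball, so their outputs differ by at most $b\delta/\lambda\le\delta/2$. Thus $Y$ is also $\delta$-consistent with $-z_0$. ∎
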